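# Thompson Sampling Is Nearly Optimal at Every Round and Every Gap in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayesian regret of Thompson sampling in $K$-armed contextual bandits with i.i.d. contexts and an arbitrary prior. Existing guarantees at this generality multiply a dimension of the model by its metric entropy. For $d$-dimensional linear models with many arms, they give regret $\widetilde O(d\sqrt T)$ over $T$ rounds, and $\widetilde O(d^2/\Delta_*)$ under a gap $\Delta_*$. We remove the metric entropy for every convex model class. For every prior, round $t$ and level $\varepsilon$, the probability that Thompson sampling draws an $\varepsilon$-suboptimal arm is
$$O\left(\frac{\mathfrak s(\varepsilon/4)\log(Kt)}{t\varepsilon^2}\right),$$
where $\mathfrak s$ is the star number of the class. For symmetric convex classes with a null action and sufficiently many arms, a lower bound for all policies matches this up to the logarithm and a constant rescaling of $\varepsilon$. In linear models we obtain regret $\sqrt{dT\log(K)/2}$, regret $O(d\log(KT)\log(T)/\Delta_*)$ under a gap, and the optimal exponent under every margin condition. In kernel models we obtain $\widetilde O(\sqrt{\gamma_TT})$, where $\gamma_T$ is the maximal information gain. We also show that any uniform bound on the information ratio of Thompson sampling implies a polylogarithmic gap-dependent bound. The proofs transfer a device from best-of-both-worlds bandits: entropy is measured at an independent ghost context and then bounded by the quantity it controls.

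## 1 Introduction

Thompson sampling draws each arm with the posterior probability that it is optimal (Thompson, 1933). It is widely used in contextual bandits, where a decision-maker sees side information before each choice. We ask how well it performs when the prior is correct but otherwise unrestricted.

Without contexts, the worst case is well understood. For a $d$-dimensional linear model with $K$ arms, Russo and Van Roy (2016) prove the Bayesian regret bound $\sqrt{dT\log(K)/2}$ by tracking the entropy of the optimal arm. With contexts, the optimal arm changes between rounds. As Neu et al. (2022) explain, the available substitutes are the entropy of the whole optimal policy and that of the parameter. Both can be far larger than $\log K$. Confidence sets have a similar cost, and their widths cannot be reduced for general adaptive designs, at least in continuous time (Lattimore, 2023). For general priors, the known bounds therefore lose a factor $\sqrt{\min\{K,d\}}$.

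Adaptation to easy instances is a second difficulty. The usual information-ratio argument gives $\sqrt T$ regret however large the gaps are. Atsidakou et al. (2023) prove logarithmic Bayesian bounds, in terms of the prior mean of the inverse gap, for an upper confidence bound algorithm. They leave the extension to Thompson sampling open.

This paper asks whether unmodified Thompson sampling attains the optimal worst-case and gap-dependent rates for every prior. For i.i.d. contexts the answer is yes, up to logarithmic factors, in linear models and in the symmetric convex classes covered by our lower bound.

### 1.1 Main Contribution

Our starting point is the analysis of Kato and Ito (2023) for adversarial linear contextual bandits. They control regret by the entropy of the arm-drawing distribution at a *ghost context*, an independent draw from the context distribution. They then bound that entropy by the probability of a mistake, so that the regret bounds itself. We apply these two steps to posterior probabilities.

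Section 2 defines the problem and the star number $\mathfrak s$. Section 3 recalls Thompson sampling and introduces our potential. The potential is a sum of entropies of two competing events: that an arm is optimal with a given loss, and that its loss is noticeably larger. This choice lets the self-bounding argument run at any accuracy, without a gap or a unique optimal arm.

Section 4 contains three results.

1. **A bound for every round and level** (Theorem 4.1). The regret $r_t$ of round $t$ satisfies $\mathbb P(r_t\ge\varepsilon)\le 384\,\mathfrak s(\varepsilon/4)\log(Kt)/(t\varepsilon^2)$. Integration gives worst-case, gap and margin bounds. None involves a covering number or an eigenvalue of the context covariance.
2. **A lower bound** (Theorem 4.4). For each symmetric convex class with a null action, the star number cannot be avoided by any policy once $K$ is at least as large as it.
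3. **Logarithmic regret from the information ratio** (Theorem 4.5). This result allows any feedback model and lets the gap vary with the parameter. It gives Thompson sampling the $O(d\,c_\Delta\log^2T)$ bound that Atsidakou et al. prove for their linear algorithm, where $c_\Delta$ is the prior mean of the clipped inverse gap and $K$ is at most polynomial in $T$. It also extends the bound $\sqrt{dT\log(K)/2}$ to i.i.d. contexts with the same constant.

### 1.2 Related Work

Table 1 compares the results for linear models. The earlier contextual bounds allow more general context sequences than ours, and we improve them only in the i.i.d. case.

**Table 1.** Bayesian regret of Thompson sampling in linear models, under each paper's regularity conditions.

| | Prior | Contexts | Worst case | Gap $\Delta_*$ |
|---|---|---|---|---|
| This paper | any | i.i.d. | $\sqrt{dT\log(K)/2}$ | $O(d\log(KT)\log(T)/\Delta_*)$ |
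| Russo and Van Roy (2016) | any | none | $\sqrt{dT\log(K)/2}$ | |
| Russo and Van Roy (2014) | any | general | $\widetilde O(d\sqrt T)$ | |
| Hamidi and Bayati (2020) | any | general | $\widetilde O(d\sqrt T)$ | $\widetilde O(d^2/\Delta_*)$ |
| Neu et al. (2022) | any | general | $\widetilde O(\sqrt{\min\{K,d\}\,dT})$ | |
| Neu et al. (2022) | Gaussian | general | $\widetilde O(\sqrt{dT\log K})$ | |

For a general class, Russo and Van Roy (2014) obtain $\widetilde O(\sqrt{\dim_E\cdot\log\mathcal N\cdot T})$, where $\dim_E$ is the eluder dimension and $\mathcal N$ is a covering number. For a ball in a reproducing kernel Hilbert space, confidence sets give $\widetilde O(\gamma_T\sqrt T)$, which can be vacuous (see Vakili et al., 2021). Hamidi and Bayati (2020) obtain polylogarithmic regret under a margin condition when the contexts are also sufficiently diverse. We assume no diversity.

Recent refinements concern Gaussian priors (Zhu et al., 2026) and Gaussian process priors (Takeno and Iwazaki, 2026). The latter include bounds on lenient regret, which counts only rounds whose regret exceeds a threshold. Kalkanli and Ozgur (2020) study the asymptotic convergence of Thompson sampling. We know of no earlier per-round bound like Theorem 4.1 for arbitrary priors.

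The star number is due to Hanneke and Yang (2015). We use a variant of the scale-sensitive version of Foster et al. (2021). Their gap-dependent bounds are frequentist, use other algorithms, and contain the log-cardinality of the class.

Several of our tools come from earlier work. The ghost context is from Neu and Olkhovskaya (2020). Self-bounding was developed for bandits by Wei and Luo (2018) and Zimmert and Seldin (2021), and its entropy form by Ito et al. (2022). Kato and Ito (2023) combine the two, as do Kuroki et al. (2024). Relating information to squared differences of means through Pinsker's inequality follows Russo and Van Roy (2016). Sums of marginal entropies and other concave potentials appear in Bubeck and Sellke (2020) and Lattimore and Szepesvári (2019).

## 2 Problem Setting

There are $K\ge2$ arms and $T\ge2$ rounds. All spaces are standard Borel and all maps are measurable.

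**Prior.** A parameter $\theta\in\Theta$ is drawn from a prior known to the decision-maker. It determines a mean loss function $f_\theta:\mathcal Z\to[0,1]$ on a feature space $\mathcal Z$.

**Contextual distribution.** A context $x=(x(1),\dots,x(K))\in\mathcal Z^K$ lists one feature for each arm. A covariate shared by all arms is covered by letting $x(a)$ be the pair of that covariate and $a$.

**Assumption 2.1.** The contexts $X_1,X_2,\dots$ are i.i.d. with distribution $\mathcal D$ and are independent of $\theta$. The decision-maker need not know $\mathcal D$.

**Procedure in a trial.** Round $t$ has three steps.

1. The decision-maker observes $X_t$.
2. It draws an arm $A_t\in[K]$. We write $Z_t=X_t(A_t)$.
3. It observes a loss $\ell_t\in[0,1]$, drawn from a known kernel given $(\theta,Z_t)$, with mean $f_\theta(Z_t)$.

Let $O_t=(X_t,A_t,\ell_t)$ and $\mathcal H_t=\sigma(O_1,\dots,O_t)$. We write $\mathbb E_t$ for expectation given $\mathcal H_{t-1}$, and $\nu_t$ for the posterior of $\theta$ given $\mathcal H_{t-1}$.

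### 2.1 Regret

Let $a^*_\theta(x)$ be the smallest index minimizing $f_\theta(x(a))$, and let $f^*_\theta(x)$ be the minimum. Define
$$r_t=f_\theta(Z_t)-f^*_\theta(X_t),\qquad R_T=\mathbb E\sum_{t=1}^Tr_t .$$
Probabilities and expectations include the draw of $\theta$.

Let $\Delta(\theta,x)$ be the smallest *positive* value of $f_\theta(x(a))-f_\theta^*(x)$, or $+\infty$ if all arms tie. The margin function is
$$M(\varepsilon)=\mathbb P\big(\Delta(\theta,X_1)<\varepsilon\big).$$
We say that there is a gap $\Delta_*$ if $M(\Delta_*)=0$. The margin condition with exponent $\alpha\ge0$ is $M(\varepsilon)=O(\varepsilon^\alpha)$.

### 2.2 Star Number

Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, and let $\overline{\mathcal F}$ be the set of mixtures $\int f_\theta\,\nu(d\theta)$ over probability measures $\nu$. We call $\mathcal F$ *convex* if $\overline{\mathcal F}=\mathcal F$. The difference class $\mathcal G=\overline{\mathcal F}-\overline{\mathcal F}$ is closed under multiplication by numbers in $[0,1]$.

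**Definition 2.2.** An *$\eta$-star* of size $m$ is a family $(z_i,g_i)_{i\le m}$ in $\mathcal Z\times\mathcal G$ such that, for every $i$,
$$g_i(z_i)=\eta,\qquad \sum_{j\ne i}g_i(z_j)^2<\eta^2 .$$
The star number $\mathfrak s(\eta)$ is the supremum of the sizes of $\eta$-stars, or $1$ if there is none.

A subfamily of a star is a star, and rescaling shows that $\mathfrak s$ is nonincreasing. A star listed in any order is an eluder sequence at a slightly smaller scale. Thus $\mathfrak s(\eta)\le\max\{1,\dim_E(\overline{\mathcal F},\eta/2)\}$. Appendix A verifies the following examples.

**Example (linear models).** Let $\mathcal Z,\Theta\subset\mathbb R^d$ be bounded, and let $f_\theta(z)=c_0+\langle\theta,z\rangle$ for a known $c_0$. Then $\mathfrak s(\eta)\le2d$.

**Example (kernel models).** Let $f_\theta(z)=\frac12+\langle\theta,z\rangle$ in a separable Hilbert space, with $\|z\|\le1$ and $\|\theta\|\le\frac12$. Put
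$$\gamma_n=\sup_{z_1,\dots,z_n\in\mathcal Z}\log\det\Big(I+\sum_{i}z_i\otimes z_i\Big),\qquad m_T=\lfloor3\gamma_T\rfloor+1 .$$
Then $\mathfrak s(\eta)\le m_T$ whenever $2m_T/T\le\eta^2\le1$.

**Remark 2.3.** Our upper bounds hold for nonconvex $\mathcal F$ too. They then involve the star number of its mixtures, which may be much larger than that of $\mathcal F$.

## 3 Algorithm

We analyze Thompson sampling without modification.

> **Algorithm 1 (Thompson sampling).** For $t=1,2,\dots$:
> 1. Observe $X_t$ and independently sample $\theta_t\sim\nu_t$.
> 2. Draw $A_t=a^*_{\theta_t}(X_t)$.
> 3. Observe $\ell_t$ and obtain $\nu_{t+1}$ by Bayes' rule.

Its arm-drawing probabilities are $\pi_t(a\mid x)=\nu_t\{\theta:a^*_\theta(x)=a\}$. Given $\mathcal H_{t-1}$, the variables $\theta,\theta_t,X_t$ are independent, and the first two have the same law. In particular, $(X_t,A_t)$ is conditionally independent of $\theta$. The remaining objects in this section are used only in the analysis.

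**Competing events.** Fix $\eta\in(0,1/4]$. Consider the pairs $(a,j)$, where $a\in[K]$ and $j\ge0$ is an integer with $(j+2)\eta\le1$. Their number $N$ is at most $K/\eta$. For a context $x$, define the disjoint sets
$$P_{x,a,j}=\{\theta:\ a^*_\theta(x)=a,\ \ j\eta\le f_\theta(x(a))<(j+1)\eta\},$$
$$Q_{x,a,j}=\{\theta:\ f_\theta(x(a))\ge(j+2)\eta\}.$$
Let $p_t(x,a,j)$ and $q_t(x,a,j)$ be their probabilities under $\nu_t$. For fixed $(x,a,j)$, both are martingales in $t$.

**Entropy at a ghost context.** Define
$$w(p,q)=\frac{pq}{p+q},\qquad h(p,q)=p\log\frac{p+q}{p}+q\log\frac{p+q}{q},$$
with both equal to zero if $pq=0$. Write $w_t(x,a,j)$ and $h_t(x,a,j)$ for their values at $(p_t(x,a,j),q_t(x,a,j))$. Let $X_0\sim\mathcal D$ be independent of everything else, and set
$$u_t=\mathbb E\sum_{a,j}w_t(X_0,a,j),\qquad \Phi_t=\mathbb E\sum_{a,j}h_t(X_0,a,j).$$
The number $u_t$ will bound the probability of a mistake, and $\Phi_t$ is our potential.

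## 4 Regret Analysis

The following theorem is our main result. Sections 4.1 and 4.2 prove it.

**Theorem 4.1 (General bound).** Under Assumption 2.1, for every prior, every $t\ge1$ and every $\varepsilon\in(0,1]$, Thompson sampling satisfies
$$\mathbb P(r_t\ge\varepsilon)\le\frac{384\,\mathfrak s(\varepsilon/4)\log(Kt)}{t\varepsilon^2}.$$

Write $\Lambda=\log(KT)\log(eT)$, and note that $\Lambda\ge1$.

**Corollary 4.2 (Cumulative regret).** For every $\varepsilon\in(0,1]$,
$$R_T\le T\varepsilon M(\varepsilon)+\frac{768\,\mathfrak s(\varepsilon/4)\Lambda}{\varepsilon}.$$
In particular, $R_T=O\big(\sqrt{\mathfrak s(T^{-1/2}/4)\,\Lambda T}\big)$.

*Proof.* If $0<r_t<\varepsilon$, then $\Delta(\theta,X_t)<\varepsilon$. Such rounds contribute at most $T\varepsilon M(\varepsilon)$. Since $\mathfrak s$ is nonincreasing, Theorem 4.1 gives
$$\mathbb E\big[r_t\mathbb 1\{r_t\ge\varepsilon\}\big]=\varepsilon\,\mathbb P(r_t\ge\varepsilon)+\int_\varepsilon^1\mathbb P(r_t\ge y)\,dy\le\frac{768\,\mathfrak s(\varepsilon/4)\log(KT)}{t\varepsilon}.$$
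Summing over $t$ proves the first claim. For the second, take $\varepsilon^2=\mathfrak s(T^{-1/2}/4)\Lambda/T$. If this exceeds one, use $R_T\le T$. ∎

For convex classes, this replaces the metric entropy in the bound of Russo and Van Roy (2014) by $\Lambda$.

**Corollary 4.3 (Linear and kernel models).** For every prior, the following hold.

- In a linear model with gap $\Delta_*\in(0,1]$, we have $R_T\le1536\,d\Lambda/\Delta_*$.
- In a linear model with margin exponent $\alpha$, we have $R_T=O\big((d\Lambda)^{\frac{1+\alpha}{2+\alpha}}\,T^{\frac1{2+\alpha}}\big)$.
- In a kernel model, we have $R_T=O\big(\sqrt{(1+\gamma_T)\Lambda T}\big)$.

*Proof.* Apply Corollary 4.2 with $\varepsilon$ equal to $\Delta_*$, $(d\Lambda/T)^{1/(2+\alpha)}$ and $4\sqrt{2m_T\Lambda/T}$, respectively. If $\varepsilon>1$, use $R_T\le T$. ∎

The next theorem, proved in Appendix B, applies to every policy. This includes policies that know $\mathcal D$ and care only about a single round.

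**Theorem 4.4 (Lower bound).** Let the losses be Bernoulli. Suppose that $\mathcal F$ is convex, that $f\in\mathcal F$ implies $1-f\in\mathcal F$, and that some $z_0\in\mathcal Z$ has $f(z_0)=\frac12$ for all $f\in\mathcal F$. Let the integer $m$ and the number $\rho$ satisfy
$$15\le m\le\min\{K,\mathfrak s(8\varepsilon)\},\qquad 0<\rho\le\min\Big\{1,\frac{2^{-13}m}{T\varepsilon^2}\Big\}.$$
Then there are a prior and a context distribution, with $M(\varepsilon)=0$ and $M\le\rho$ everywhere, under which every policy satisfies
$$\mathbb P(r_t\ge\varepsilon)\ge\rho/4\qquad\text{for all }t\le T.$$

When $K\ge\mathfrak s(8\varepsilon)\ge15$, the largest allowed $\rho$ at $t=T$ matches Theorem 4.1, up to $O(\log(Kt))$ and the constant inside $\mathfrak s$.

For linear models, take $c_0=\frac12$, $\mathcal Z=\{0,e_1,\dots,e_d\}$ and $\Theta=[-\frac12,\frac12]^d$, with $K\ge d\ge15$. Here $\mathfrak s(\eta)\ge d$ for $\eta\le1$, and the theorem gives $R_T\ge T\rho\varepsilon/4$. For large $T$, the choice $\varepsilon=\Delta_*\le1/8$ gives $R_T=\Omega(d/\Delta_*)$. The choice $\varepsilon=(2^{-13}d/T)^{1/(2+\alpha)}$ and $\rho=\varepsilon^\alpha$ satisfies the margin condition and gives $R_T=\Omega(d^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}})$. Both linear bounds of Corollary 4.3 are therefore tight up to $O(\Lambda)$.

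Our last result uses the ordinary entropy $H$ of the optimal arm at the ghost context. For this result, the observed loss may be replaced by feedback from any known kernel given $(\theta,X_t,A_t)$, and the mean losses need only be integrable. Define
$$H_t=\int H\big(\pi_t(\cdot\mid x)\big)\,\mathcal D(dx),\qquad I_t=H_t-\mathbb E_t[H_{t+1}].$$
Let $\Delta^\circ(\theta,x)=\min_{a\ne a^*_\theta(x)}f_\theta(x(a))-f^*_\theta(x)$, which vanishes when the best arms tie. Let $M_\theta(\varepsilon)=\mathcal D\{x:\Delta^\circ(\theta,x)<\varepsilon\}$.

**Theorem 4.5 (Logarithmic regret from the information ratio).** Suppose that Thompson sampling satisfies $(\mathbb E_tr_t)^2\le\Gamma I_t$ almost surely for all $t$. Then $R_T\le\sqrt{\Gamma T\log K}$. Moreover, for every function $\varepsilon:\Theta\to[1/T,1]$,
$$R_T\le\mathbb E\left[T\varepsilon(\theta)M_\theta(\varepsilon(\theta))+\frac{16\,\Gamma\log^2(eKT)}{\varepsilon(\theta)}\right]+\sqrt\Gamma .$$

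**Proposition 4.6.** Let $f_\theta(z)=c_0+\langle\theta,z\rangle$, with $\mathcal Z\subset\mathbb R^d$ bounded and $\theta$ integrable. Suppose that $\ell_t$ is $\sigma^2$-sub-Gaussian given $(\mathcal H_{t-1},X_t,A_t)$. Then the hypothesis of Theorem 4.5 holds with $\Gamma=2\sigma^2d$.

Both are proved in Appendix C. Losses in $[0,1]$ have $\sigma^2=1/4$, so for every prior and every $\mathcal D$,
$$R_T\le\sqrt{dT\log(K)/2}.$$
A Gaussian prior with Gaussian noise is also covered. There $\sigma^2$ is the noise variance plus the largest prior variance of $\langle\theta,z\rangle$.

When there is a single context, $\Gamma$ is a bound on the information ratio of Russo and Van Roy (2016). Let $\bar\Delta$ be $\Delta^\circ$ clipped to $[1/T,1]$. Choosing $\varepsilon=\bar\Delta$ gives
$$R_T\le16\,\Gamma\log^2(eKT)\,\mathbb E[1/\bar\Delta]+1+\sqrt\Gamma .$$
With Proposition 4.6, this is the Thompson sampling counterpart of the linear bound of Atsidakou et al. (2023).

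### 4.1 Preliminaries for the Proof of Theorem 4.1

Set $\eta=\varepsilon/4$ and $\mathfrak s=\mathfrak s(\eta)$. We may assume $\mathfrak s<\infty$.

**Lemma 4.7.** We have $\mathbb P(r_t\ge4\eta)\le2u_t$, and $u_t$ is nonincreasing in $t$.

*Proof.* Let $D(\theta',\theta)=f_\theta\big(X_t(a^*_{\theta'}(X_t))\big)-f^*_{\theta'}(X_t)$. Since $f^*_{\theta_t}(X_t)\le f_{\theta_t}\big(X_t(a^*_\theta(X_t))\big)$,
$$r_t=D(\theta_t,\theta)+f^*_{\theta_t}(X_t)-f^*_\theta(X_t)\le D(\theta_t,\theta)+D(\theta,\theta_t).$$
The last two terms have the same law. Hence $\mathbb P(r_t\ge4\eta)\le2\,\mathbb P(D(\theta_t,\theta)\ge2\eta)$.

If $D(\theta_t,\theta)\ge2\eta$, then $\theta_t\in P_{X_t,a,j}$ and $\theta\in Q_{X_t,a,j}$ for some pair $(a,j)$. By conditional independence, this has probability at most $\mathbb E\sum_{a,j}p_t(X_t,a,j)\,q_t(X_t,a,j)$. Because $X_t$ is independent of $\mathcal H_{t-1}$, we can replace it by $X_0$. Finally, $pq\le w(p,q)$ when $p+q\le1$. This proves the first claim.

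The function $w(p,q)=\min_{\lambda\in[0,1]}\{\lambda^2p+(1-\lambda)^2q\}$ is concave. The second claim follows from Jensen's inequality and the martingale property. ∎

**Decoupling.** A function that is large at its own random point must also be visible at an independent copy of that point.

**Lemma 4.8.** Let $(Z,g)$ be a random pair in $\mathcal Z\times\mathcal G$, with $g$ jointly measurable and $g(Z)\ge\eta$ almost surely. Let $Z'$ have the law of $Z$ and be independent of the pair. Then
$$\mathbb E[g(Z')^2]\ge\frac{\eta^2}{4\mathfrak s}.$$

*Proof.* Multiplying $g$ by $\eta/g(Z)$ keeps it in $\mathcal G$ and does not increase $g(Z')^2$. We may therefore assume $g(Z)=\eta$. Put $\beta=\mathbb E[g(Z')^2]/\eta^2$, and take $n=2\mathfrak s+1$ independent copies $(Z^{(i)},g^{(i)})$.

Call $i$ bad if $\sum_{j\ne i}g^{(i)}(Z^{(j)})^2\ge\eta^2$. By Markov's inequality, each index is bad with probability at most $(n-1)\beta$. The other indices form an $\eta$-star, so at least $\mathfrak s+1$ indices are always bad. Thus $n(n-1)\beta\ge\mathfrak s+1$, which gives $\beta\ge1/(4\mathfrak s)$. ∎

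**Information from one round.** The next lemma bounds the decrease of one entropy term.

**Lemma 4.9.** Fix $(x,a,j)$ and a history with $w_t(x,a,j)>0$. Define
$$g_{x,a,j}(z)=\mathbb E_t[f_\theta(z)\mid\theta\in Q_{x,a,j}]-\mathbb E_t[f_\theta(z)\mid\theta\in P_{x,a,j}].$$
Then $g_{x,a,j}\in\mathcal G$, $g_{x,a,j}(x(a))\ge\eta$, and
$$h_t(x,a,j)-\mathbb E_t[h_{t+1}(x,a,j)]\ge2\,w_t(x,a,j)\,\mathbb E_t\big[g_{x,a,j}(Z_t)^2\big].$$
If $w_t(x,a,j)=0$, the left side is zero.

*Proof.* Drop the indices and write $p=p_t$ and $q=q_t$. The first two claims follow from the definitions of $P$ and $Q$. If $pq=0$, then $p_{t+1}q_{t+1}=0$ almost surely, which proves the last claim.

Let $F$ be the law of $O_t$ given the history. Let $F_P$ and $F_Q$ be its laws given, in addition, $\theta\in P$ and $\theta\in Q$. Put $\bar F=(pF_P+qF_Q)/(p+q)$. Bayes' rule gives $p_{t+1}=p\,dF_P/dF$ and $q_{t+1}=q\,dF_Q/dF$, evaluated at $O_t$. Substituting into $h$, we obtain
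$$h_t-\mathbb E_t[h_{t+1}]=p\,\mathrm{KL}(F_P\|\bar F)+q\,\mathrm{KL}(F_Q\|\bar F).$$

The law of $(X_t,A_t)$ is the same under all these measures. Given $(X_t,A_t)$, the means of $\ell_t$ under $F_P$ and $\bar F$ differ by $\frac q{p+q}|g(Z_t)|$. Those under $F_Q$ and $\bar F$ differ by $\frac p{p+q}|g(Z_t)|$. Since $\ell_t\in[0,1]$, the chain rule and Pinsker's inequality bound the right side below by
$$2\,\frac{pq^2+qp^2}{(p+q)^2}\,\mathbb E_t[g(Z_t)^2]=2\,w(p,q)\,\mathbb E_t[g(Z_t)^2].\qquad∎$$

### 4.2 Proof of Theorem 4.1

We need two inequalities. The first says that mistakes reduce the potential.

**Lemma 4.10.** We have $\Phi_t-\Phi_{t+1}\ge\dfrac{\eta^2}{2\mathfrak s}\,u_t^2$.

*Proof.* Condition on $\mathcal H_{t-1}$ and put $U_t=\int\sum_{a,j}w_t(x,a,j)\,\mathcal D(dx)$, so that $\mathbb EU_t=u_t$.

Suppose $U_t>0$. Draw $(x,a,j)$ from the probability measure $w_t(x,a,j)\mathcal D(dx)/U_t$, and set $(Z,g)=(x(a),g_{x,a,j})$. This pair satisfies the hypothesis of Lemma 4.8. Let $Z'$ be an independent copy of $Z$, and write $\mathbb E'$ for expectation over these auxiliary draws.

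Since $w(p,q)\le p$, we have $\sum_jw_t(x,a,j)\le\pi_t(a\mid x)$. Hence every function $\psi\ge0$ satisfies
$$\mathbb E_t[\psi(Z_t)]=\int\sum_a\pi_t(a\mid x)\psi(x(a))\,\mathcal D(dx)\ge U_t\,\mathbb E'[\psi(Z')].$$
Apply this to $\psi=g_{x,a,j}^2$. Lemmas 4.9 and 4.8 then give
$$\int\sum_{a,j}\big(h_t-\mathbb E_t[h_{t+1}]\big)(x,a,j)\,\mathcal D(dx)\ \ge\ 2U_t^2\,\mathbb E'[g(Z')^2]\ \ge\ \frac{\eta^2U_t^2}{2\mathfrak s}.$$
When $U_t=0$, the first and last expressions are both zero. Take expectations and use $\mathbb E[U_t^2]\ge u_t^2$. ∎

The second inequality says that the potential is small when mistakes are rare. It is our analogue of the entropy bound used by Kato and Ito (2023).

**Lemma 4.11.** We have $\Phi_t\le2u_t\log(eN/u_t)$.

*Proof.* Let $0<p\le q$ with $p+q\le1$. Then
$$h(p,q)\le p\log(1/p)+q\log(1+p/q)\le p\log(e/p).$$
Since $w\le p\le2w$ for $w=w(p,q)$, we get $h(p,q)\le2w\log(e/w)$. By symmetry this also holds for $q\le p$. The function $y\log(e/y)$ is concave. Jensen's inequality, applied over the $N$ pairs and all the randomness, proves the claim. ∎

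*Proof of Theorem 4.1.* If $t\varepsilon^2<256$, the claimed bound exceeds one. If $u_t<1/t$, it follows from Lemma 4.7. Assume that neither holds, and put
$$L=\log(eNt),\qquad c=\frac{4\mathfrak sL}{\eta^2},\qquad S_k=\sum_{i=k}^tu_i^2\quad(k\le t).$$
We have $u_k\ge u_t\ge1/t$ for $k\le t$. Sum Lemma 4.10 from $k$ to $t$, use $\Phi_{t+1}\ge0$, and apply Lemma 4.11. This gives the self-bounding inequality
$$S_k\le\frac{2\mathfrak s}{\eta^2}\,\Phi_k\le c\,u_k .$$
It follows that
$$\frac1{S_1}\ge\frac{u_1^2}{S_1^2}\ge\frac1{c^2},\qquad \frac1{S_{k+1}}-\frac1{S_k}=\frac{u_k^2}{S_kS_{k+1}}\ge\frac1{c^2}\quad(k<t).$$
Thus $S_k\le c^2/k$. Take $k=\lceil t/2\rceil$. By monotonicity, $S_k\ge(t/2)u_t^2$, and so $u_t\le2c/t$. Lemma 4.7 now gives
$$\mathbb P(r_t\ge\varepsilon)\le\frac{4c}t=\frac{256\,\mathfrak sL}{t\varepsilon^2}.$$
Finally, $t\varepsilon^2\ge256$ implies $eN\le4eK/\varepsilon\le K\sqrt t$. Therefore $L\le\frac32\log(Kt)$. ∎

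## 5 Conclusion

With i.i.d. contexts, the star number controls the probability that Thompson sampling makes a mistake of any given size in any given round, whatever the prior. This yields nearly optimal worst-case, gap and margin rates for a single untuned algorithm. The same self-bounding argument turns information-ratio bounds into polylogarithmic gap-dependent bounds. All the guarantees are Bayesian and assume exact sampling under a correct prior.

Three questions remain. First, the upper and lower bounds differ by one logarithm per round and by up to two in cumulative regret. Second, we have not characterized nonconvex classes, or problems with fewer arms than the star number. Third, the per-round bound fails for arbitrary context sequences, because round $t$ may present a direction never seen before. Whether the cumulative bounds survive for such sequences, when they are fixed in advance, is not settled here.

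## Appendix A: Details of the Examples

Let $(z_i,g_i)_{i\le m}$ be an $\eta$-star.

**Linear models.** The matrix $B=(g_i(z_j))_{i,j}$ has rank at most $d$ and trace $m\eta$, and $\|B\|_F^2<2m\eta^2$. The inequality $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\|B\|_F^2$ gives $m<2d$.

**Kernel models.** Write $g_i=\langle\vartheta_i,\cdot\rangle$ with $\|\vartheta_i\|\le1$. Put $k=\lceil\eta^{-2}\rceil$ and $V=k^{-1}I+\sum_jz_j\otimes z_j$. Then $\|\vartheta_i\|_V^2\le3\eta^2$. Since $\langle\vartheta_i,z_i\rangle=\eta$, the Cauchy–Schwarz inequality gives $\|z_i\|_{V^{-1}}^2\ge1/3$.

Let $\lambda_l$ be the eigenvalues of $\sum_jz_j\otimes z_j$. Summing over $i$,
$$\frac m3\le\sum_l\frac{k\lambda_l}{1+k\lambda_l}\le\sum_l\log(1+k\lambda_l)\le\gamma_{mk},$$
where the last step repeats each $z_j$ exactly $k$ times. If $2m_T/T\le\eta^2\le1$, then $m_Tk\le T$. A star of size $m_T$ would then give $m_T\le3\gamma_T$, a contradiction.

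## Appendix B: Proof of Theorem 4.4

**Selecting the arms.** Let $\eta=8\varepsilon$, and take an $\eta$-star of size $m$. Since $\sum_{i,j}g_i(z_j)^2<2m\eta^2$, at least $m/2$ indices $j$ satisfy
$$\sum_ig_i(z_j)^2\le4\eta^2.\tag{B.1}$$
On these indices, join $i\ne j$ by an edge if $g_i(z_j)\ge\eta/2$ or $g_j(z_i)\ge\eta/2$. For each $i$, the star condition allows at most three indices $j\neq i$ with $g_i(z_j)\ge\eta/2$. The average degree is therefore at most six. By Turán's theorem there is an independent set $J$ of size $n\ge m/14$. In particular, $2\le n\le K$.

**The instance.** Convexity and symmetry imply that the constant $\frac12$ belongs to $\mathcal F$. If $g=f-f'$ with $f,f'\in\mathcal F$, then $\frac12-\frac g2=\frac12(f'+1-f)$ also belongs to $\mathcal F$. Averaging these two functions shows that $f_i=\frac12-\frac{g_i}4\in\mathcal F$. Let the prior be uniform on $\{f_i:i\in J\}$.

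With probability $\rho$, the context lists the points $\{z_j:j\in J\}$, with repetitions to fill $K$ arms. We call this the informative context. Otherwise all arms have feature $z_0$. Under $f_i$, the point $z_i$ is better than every other $z_j$, $j\in J$, by more than $\eta/8=\varepsilon$. Hence $M(\varepsilon)=0$ and $M\le\rho$.

**Change of measure.** Fix a policy and $t\le T$. Let $\hat z$ be the feature it would select in round $t$ if shown the informative context. Let $\mathbb P_i$ be the law of the history and $\hat z$ under $f_i$, and let $\mathbb P_0$ be their law under the constant function $\frac12$. Let $N_j$ count the selections of $z_j$ before round $t$, so that $\sum_{j\in J}\mathbb E_{\mathbb P_0}[N_j]\le\rho T$.

For $|y|\le\frac14$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12-y)=-\frac12\log(1-4y^2)\le\frac83y^2$. The chain rule and (B.1) give
$$\frac1n\sum_{i\in J}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac1n\sum_{j\in J}\mathbb E_{\mathbb P_0}[N_j]\sum_{i\in J}\frac{g_i(z_j)^2}6\le\frac{\rho T\eta^2}n\le\frac{14\cdot64}{2^{13}}<\frac18 .$$
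The points $z_j$ are distinct, so Pinsker's and Jensen's inequalities yield
$$\frac1n\sum_{i\in J}\mathbb P_i(\hat z=z_i)\le\frac1n+\frac14\le\frac34 .$$
The informative context appears in round $t$ with probability $\rho$, independently of the parameter and the history. Hence $\mathbb P(r_t\ge\varepsilon)\ge\rho/4$. ∎

## Appendix C: Proofs of Theorem 4.5 and Proposition 4.6

Write $\bar r_t=\mathbb E_tr_t$. Since $\pi_t(\cdot\mid x)$ is a martingale and entropy is concave, $0\le I_t\le H_t$.

*Proof of Theorem 4.5.* Telescoping gives $\mathbb E\sum_tI_t\le H_1\le\log K$. The first claim follows from the Cauchy–Schwarz inequality.

For the second claim, let $L=\log(eKT)$. Call round $t$ *active* if $H_t\ge T^{-2}$. An inactive round has $\bar r_t\le\sqrt{\Gamma H_t}\le\sqrt\Gamma/T$.

**Bounding the entropy.** Put $v_t(x)=1-\max_a\pi_t(a\mid x)$ and $V_t=\int v_t\,d\mathcal D$. A distribution on $[K]$ whose largest mass is $1-v$ has entropy at most $v\log(eK/v)$. By Jensen's inequality,
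$$H_t\le V_t\log(eK/V_t)\le2\sqrt{KV_t}.$$
In an active round, this forces $V_t\ge1/(4KT^4)$. Substituting into the logarithm gives $H_t\le4LV_t$.

**Self-bounding.** Let $e_t=\mathbb E_t[\varepsilon(\theta)]$ and $b_t=\mathbb E_t[\varepsilon(\theta)M_\theta(\varepsilon(\theta))]$. Given the history, $\theta$ and $X_t=x$, the drawn arm differs from $a^*_\theta(x)$ with probability at least $v_t(x)$. Also, $v\Delta^\circ\ge\varepsilon\,(v-\mathbb 1\{\Delta^\circ<\varepsilon\})$ for $v\in[0,1]$. Therefore
$$\bar r_t\ge\mathbb E_t\int v_t(x)\,\Delta^\circ(\theta,x)\,\mathcal D(dx)\ge V_te_t-b_t .$$
In an active round, it follows that
$$\bar r_t=2\bar r_t-\bar r_t\le2\sqrt{\Gamma I_t}-V_te_t+b_t\le\frac{\Gamma I_t}{V_te_t}+b_t\le4L\Gamma\,\frac{I_t}{H_t}\,\mathbb E_t\!\left[\frac1{\varepsilon(\theta)}\right]+b_t .$$
Let $C_t$ be the sum of $I_k/H_k$ over active rounds $k\le t$. It is $\mathcal H_{t-1}$-measurable. Summing over all rounds and using the tower property,
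$$R_T\le4L\Gamma\,\mathbb E\!\left[\frac{C_T}{\varepsilon(\theta)}\right]+T\,\mathbb E\big[\varepsilon(\theta)M_\theta(\varepsilon(\theta))\big]+\sqrt\Gamma .\tag{C.1}$$

**Bounding $C_T$.** The variable $C_T$ may be correlated with $\theta$, so we need a tail bound for it. The process $W_t=H_t\exp(C_{t-1})$ is a nonnegative supermartingale. Indeed, $\mathbb E_t[W_{t+1}]=(H_t-I_t)\exp(C_t)\le W_t$, because $(1-y)e^y\le1$. Also $W_1\le K$.

If there is an active round, let $\tau\le T$ be the last one. Then $C_T\le1+C_{\tau-1}$, and hence $\sup_tW_t\ge T^{-2}e^{C_T-1}$. Since $1+\log(KT^3)\le3L$, Ville's inequality gives, for $y\ge0$,
$$\mathbb P(C_T>3L+y)\le\mathbb P\Big(\sup_tW_t\ge KTe^y\Big)\le e^{-y}/T .$$
Thus $\mathbb E(C_T-3L)_+\le1/T$. Using $1\le1/\varepsilon(\theta)\le T$, we obtain
$$\mathbb E[C_T/\varepsilon(\theta)]\le3L\,\mathbb E[1/\varepsilon(\theta)]+1\le4L\,\mathbb E[1/\varepsilon(\theta)].$$
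Substitution into (C.1) completes the proof. ∎

*Proof of Proposition 4.6.* Condition on $\mathcal H_{t-1}$. Let $\mu$ be the law $\mathcal D(dx)\pi_t(a\mid x)$ of $(X_t,A_t)$, and put
$$\Sigma=\int x(a)x(a)^\top d\mu,\qquad \delta_{x,a}=\mathbb E_t[\theta]-\mathbb E_t[\theta\mid a^*_\theta(x)=a].$$
Since $\pi_t(a\mid x)$ is the posterior probability that $a^*_\theta(x)=a$, we have $\bar r_t=\int\langle x(a),\delta_{x,a}\rangle\,d\mu$. The vector $x(a)$ lies in the range of $\Sigma$ for $\mu$-almost every $(x,a)$. With $\Sigma^+$ denoting the pseudoinverse, the Cauchy–Schwarz inequality gives
$$\bar r_t^2\le\int\|x(a)\|^2_{\Sigma^+}\,d\mu\cdot\int\|\delta_{x,a}\|_\Sigma^2\,d\mu\le d\int\|\delta_{x,a}\|_\Sigma^2\,d\mu .$$

Let $F$ be the law of $O_t$, and let $F_{x,a}$ be its law given $a^*_\theta(x)=a$. For fixed $x$, the expected decrease in entropy is the mutual information between $a^*_\theta(x)$ and $O_t$. Hence $I_t=\int\mathrm{KL}(F_{x,a}\|F)\,d\mu$.

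The two laws have the same marginal on $(X_t,A_t)$, and their conditional means of $\ell_t$ differ by $\langle Z_t,\delta_{x,a}\rangle$. By the Donsker–Varadhan formula, a law whose mean differs by $y$ from that of a $\sigma^2$-sub-Gaussian law has divergence at least $y^2/(2\sigma^2)$ from it. The chain rule therefore gives $\mathrm{KL}(F_{x,a}\|F)\ge\|\delta_{x,a}\|_\Sigma^2/(2\sigma^2)$. Consequently $\bar r_t^2\le2\sigma^2d\,I_t$. ∎
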